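# A 5.5-Approximation for the VPN Problem with Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiorini, Oriolo, Sanità, and Theis [SIAM J. Discrete Math., 24 (2010), pp. 1080–1090] showed that symmetric virtual private network design with a concave capacity cost has an optimal tree solution, and derived a 24.92-approximation algorithm. We give a randomized polynomial-time algorithm whose expected cost is at most 5.5 times the optimum. As in their theorem, the network is arbitrary and all edges share one concave nondecreasing cost function, scaled by the edge length. The guarantee also holds for the underlying single-source concave-cost flow problem. The algorithm aggregates demand along Steiner trees at scales where the cost grows slowly, and by rounding a linear program at scales where it grows quickly. It calls the recent 1.288-approximation algorithm for Steiner tree. With the earlier $(\ln 4+\varepsilon)$-approximation algorithm the factor is 5.92.

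**Key words.** virtual private network, buy-at-bulk, concave cost, randomized rounding

**AMS subject classifications.** 68W25, 90C27, 68M10

## 1. Introduction

Throughout, $G=(V,E)$ is a connected undirected graph on $n$ vertices, with lengths $c\in\mathbb Q_+^E$ and demands $b\in\mathbb Z_+^V$. Vertices of positive demand are *terminals*. An oracle gives the values of a concave nondecreasing function $f$ with $f(0)=0$.

In the *concave symmetric virtual private network design* problem (csVPN), we choose one path for each pair of terminals and a capacity $\gamma_e$ for each edge. The capacities must carry, along the chosen paths, every symmetric traffic matrix in which each terminal $v$ has total traffic at most $b_v$. The objective is to minimize $\sum_e c_ef(\gamma_e)$.

In the *nondecreasing concave routing* problem (ndCR), we are also given a root $r$. Every other terminal $v$ sends $b_v$ units to $r$ along one path. The objective is to minimize $\sum_e c_ef(x_e)$, where $x_e$ is the load of $e$.

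### 1.1. Previous work

Goyal, Olver, and Shepherd [8] proved that, for linear $f$, some optimal virtual private network is a tree. Fiorini, Oriolo, Sanità, and Theis [6] extended this to concave $f$ and obtained the following reduction.

**Proposition 1.1** ([6, Lemma 3.3 and the proof of Theorem 3.4]). *For some root $r\in V$, the optimum of ndCR is at most the optimum of csVPN. For any root, a solution of ndCR can be turned in polynomial time into a solution of csVPN that costs no more.*

The problem ndCR is the concave form of single-sink buy-at-bulk network design. Guha, Meyerson, and Munagala [12] gave the first constant factor for that problem, and Gupta et al. [13] gave an algorithm based on random sampling. The factor 24.92 in [6] comes from the algorithm of Grandoni and Italiano [9]. Grandoni and Rothvoß [10] lowered the buy-at-bulk factor to 20.41; see also [11]. We know of no smaller published factor for arbitrary graphs and arbitrary $f$. Goel and Post [7] obtain a larger constant with one tree that serves all $f$ at once.

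For Steiner tree, Li, Zeng, Zhang, and Zhang recently improved the factor $\ln4+\varepsilon$ of Byrka et al. [3].

**Proposition 1.2** ([15, Theorem 1.1]). *The Steiner tree problem has a deterministic polynomial-time $\rho$-approximation algorithm with $\rho=1.288$.*

### 1.2. Our contribution

**Theorem 1.3.** *For each of csVPN and ndCR there is a randomized polynomial-time algorithm that returns a feasible solution of expected cost at most $5.5$ times the optimum.*

The algorithm gathers the demand into larger and larger lumps, almost without increasing the expected demand at any vertex. It uses two kinds of steps.

- A *tree step* gathers demand along a Steiner tree. Tree steps are cheap where $f$ is nearly constant, but their costs pile up where $f$ is nearly linear.
- A *cover step* rounds a linear program. An edge that has load $x$ in the optimum pays roughly $\int^x f(s)\,ds/s$, which is close to $f(x)$ where $f$ is nearly linear.

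A budget rule decides which kind to use at each scale. The cover step, this rule, and their joint analysis are the contribution of this paper.

Several ingredients are borrowed. Unbiased aggregation appears in [16], and the tree step is essentially the redistribution procedure of [13]. Randomly shifted geometric cost levels were used for multilevel Steiner trees in [4]. Assigning demand to random sinks along a tour of the optimum, with cancellation of opposite flows, is the core detouring argument of [5]. Components of bounded size are in the spirit of [1]. Rounding by exponential clocks comes from [14, 2] and is also used in [15].

### 1.3. Outline

Section 2 describes the two kinds of steps, and section 3 combines them into an algorithm. Section 4 proves Theorem 1.3. Section 5 comments on the Steiner tree subroutine.

### 1.4. Flows, oracles, and accuracy

By Proposition 1.1 it suffices to treat ndCR, run the algorithm for every root, and keep the cheapest result.

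Fix a sufficiently small absolute constant $\varepsilon>0$. We write $p\lesssim q$ for $p\le(1+O(\varepsilon))q$, with an absolute constant in the $O$. Real parameters are computed to polynomially many bits. Our numerical estimates have slack, so we ignore this rounding.

Let $D=\sum_{v\ne r}b_v$. We may assume $D\ge1$ and $f(1)=1$. Replace $f$ by its linear interpolation at $0$ and at the integers $n_0=1$, $n_{j+1}=\min\{D,\lceil(1+\varepsilon)n_j\rceil\}$, and make it constant on $[D,\infty]$. This changes its values at the integers in $[0,D]$ by a factor of at most $1+\varepsilon$. The unit cost $\delta(y)=f(y)/y$ is continuous, nonincreasing, and at most 1, and it tends to 0.

We allow fractional flows. Since $f$ is subadditive and nondecreasing, a sum of flows costs at most the sum of their costs.

Suppose the support of a flow contains a cycle. By concavity and monotonicity, we can push flow around the cycle in one of the two directions until an edge is emptied, without raising the cost. Hence a flow with supply $b_v$ at each $v\ne r$ can be turned into a tree routing that costs no more. In particular, some optimal routing is a tree.

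Fix such a tree $F$. For $e\in F$, let $V_e$ be the set of vertices that $e$ separates from $r$, and let $x_e=b(V_e)\ge1$. Distances in $G$ are denoted by $d$.

## 2. Two ways to aggregate demand

A *step* receives a nonnegative vector $w$ on the terminals other than $r$. It returns another such vector $w'$ and a flow with net supply $w_v-w'_v$ at each $v\ne r$. The root absorbs or supplies the difference. The step has *profile* $\psi$ if, for every allowed input $w$, its flow has expected cost at most

$$\s\sum_{e\in F}c_e\,\psi(w(V_e)).$$

The argument of a profile is always called $X$.

### 2.1. Tree steps

For $B'\in(0,\infty]$, the step $\mathrm{Tree}(B')$ computes a $\rho$-approximate Steiner tree on $r$ and the support of $w$. If $B'=\infty$, it sets $w'=0$.

Otherwise it lists the vertices of the tree in depth-first order and gives them consecutive intervals of lengths $w_v$. It places a uniformly shifted grid of spacing $B'$ on the line. It then lets $w'_v$ be $B'$ times the number of grid points in the interval of $v$.

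In both cases the flow is routed on the Steiner tree.

**Lemma 2.1.** *The output of $\mathrm{Tree}(B')$ satisfies $\mathbb Ew'\le w$, and its positive entries are at least $B'$. The step has profile $\rho f(B'/2)\,\mathbf 1[X>0]$.*

*Proof.* The claims about $w'$ are immediate. The Steiner tree has length at most $\rho\sum_{e\in F:\,w(V_e)>0}c_e$, which settles the case $B'=\infty$.

Let $B'$ be finite. The vertices behind an edge of the Steiner tree occupy an interval, of length $y$, say. If $q$ is the fractional part of $y/B'$, the expected amount of flow on that edge is $2q(1-q)B'\le B'/2$. Now apply Jensen's inequality. ∎

### 2.2. Random sinks

Consider a Poisson process of intensity $1/A$ on the real line. The *cell* of a point of the process consists of the reals nearest to it. Put

$$\Delta(u)=\left(\tfrac23u^2+\tfrac23u-1\right)e^{-2u}.$$

The exponential series gives $\Delta(u)\le\min\{1/3,e^{-u}\}$ for $u\ge0$.

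**Lemma 2.2.** *Let $I$ be an interval of length $X=uA>0$. Let $Z$ be $X$ minus the total length of the cells of the points in $I$. Then*

$$\mathbb EZ=0,\qquad \mathbb E|Z|=\tfrac34A(1+\Delta(u))\le A,\qquad \mathbb E\big[\,|Z|\ \big|\ I\text{ contains a point}\big]\le A.$$

*Proof.* Scale so that $A=1$. Stationarity gives $\mathbb EZ=0$.

With probability $e^{-u}$ the interval is empty, and then $Z=u$. Otherwise $Z=(U-U')/2$. Here $U$ is the sum of the distances from the two ends of $I$ to the nearest points inside, and $U'$ is the corresponding sum outside.

The variable $U'$ has density $se^{-s}$ and is independent of the points in $I$. On the event that $I$ contains a point, $U$ has density $se^{-s}$ on $(0,u)$ and an atom of mass $ue^{-u}$ at $u$.

Put $h(s)=\mathbb E(s-U')^+=s-2+(s+2)e^{-s}$. Then

$$\mathbb E|Z|=2\mathbb EZ^+=2ue^{-u}+ue^{-u}h(u)+\int_0^u se^{-s}h(s)\,ds=\tfrac34(1+\Delta(u)).$$

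The last claim says that $\mathbb E|Z|-ue^{-u}\le1-e^{-u}$. This is equivalent to

$$\tfrac14e^{2u}+(u-1)e^u-\tfrac12u^2-\tfrac12u+\tfrac34\ge0,$$

and all Taylor coefficients of the left-hand side are nonnegative. ∎

### 2.3. Cover steps

Fix a constant $\eta>0$. For $0<B\le A$, define

$$f_B(y)=\min\{f(y),\delta(B)y\},\qquad g_B(y)=\int_0^y f_B(s)\frac{ds}s,$$

$$\hat g(y)=\min\{\delta(B)y,\ g_B(y)+\eta\,\delta(B)A\}.$$

These functions are concave and nondecreasing, and $f_B\le g_B\le\hat g$.

**Lemma 2.3.** *Let $0<\varepsilon'\le\varepsilon$. There is a step $\mathrm{Cover}(B,A,B')$, allowed when all positive entries of $w$ are at least $B$, with the following properties.*

- *Its running time is polynomial in the input size and $1/\varepsilon'$.*
- *Its output satisfies $\mathbb Ew'\le(1+3\varepsilon')w$, and the positive entries of $w'$ are at least $B'$.*
- *It has profile $(1+O(\varepsilon))\psi(X)+\varepsilon'X/D$, where $u=X/A$ and*

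$$\psi(X)=\min\Big\{\hat g\big(\tfrac34A(1+\Delta(u))\big),\ e^{-u}\hat g(X)+(1-e^{-u})\hat g(A)\Big\}+\rho f(B'/2)(1-e^{-u}).\tag{2.1}$$

*Proof.* We move all demand to a random set of sinks and then apply $\mathrm{Tree}(B')$.

*The linear program.* Call $v$ *tiny* if $w_v<\varepsilon'A/n$. A *scenario* is a random set of sinks. It contains $r$, and it contains each other nontiny vertex $v$ independently with probability $1-e^{-w_v/A}$. Draw $N$ independent scenarios, with $N$ as specified below.

A *template* is a tree in the metric closure of $G$ with at most $4e^{1/\varepsilon}/\eta+2$ vertices, called *hubs*. It is directed toward one hub, its *outlet*. Each arc $a$ has a capacity $\kappa_a$ of the form $\eta A(1+\varepsilon)^l\le4e^{1/\varepsilon}A$, with $l\in\mathbb Z_+$. There are polynomially many templates.

For each scenario and each template $\tau$ whose outlet is a sink, introduce nonnegative variables $p_\tau$ and $q_{\tau vh}$. The first is the multiplicity of $\tau$. The second is the fraction of $w_v$ that enters $\tau$ at hub $h$, where $v$ ranges over the support of $w$. In each scenario we require

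$$\sum_{\tau,h}q_{\tau vh}=1,\qquad \sum_hq_{\tau vh}\le p_\tau,\qquad \sum_v\ \sum_{h\text{ behind }a}w_vq_{\tau vh}\le\kappa_ap_\tau.$$

The *balance constraints* require that the demand delivered to each outlet $v\ne r$, averaged over the scenarios, be at most $(1+3\varepsilon')w_v$. We minimize the average over the scenarios of

$$\sum_\tau p_\tau\sum_{a\in\tau}d(a)g_B(\kappa_a)+\delta(B)\sum_{\tau,v,h}w_vq_{\tau vh}\,d(v,h).\tag{2.2}$$

*Rounding.* Choose one of the $N$ scenarios uniformly at random. Let copies of each template $\tau$ arrive in a Poisson process of rate $p_\tau$. Each copy draws a uniform number in $[0,p_\tau]$. For each $v$, lay out consecutive intervals of lengths $q_{\tau vh}$, starting at 0. The copy offers hub $h$ to $v$ if its number lies in the corresponding interval.

Each vertex accepts its first offer. It sends all its demand to that hub and from there to the outlet. Only copies that serve a new vertex need to be generated, so this takes polynomial time.

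Every vertex receives offers at total rate 1. Thus $v$ enters $\tau$ at $h$ with probability $q_{\tau vh}$, and the balance constraints give the bound on $\mathbb Ew'$. Since $f(w_v)\le\delta(B)w_v$, the second sum in (2.2) pays for reaching the hubs.

In a copy arriving at time $s$, arc $a$ has expected load at most $e^{-s}\kappa_a$. This load is zero or at least $B$, so $f$ and $f_B$ agree on it. By Jensen's inequality, all copies of $a$ together have expected cost at most

$$p_\tau d(a)\int_0^\infty f_B(e^{-s}\kappa_a)\,ds=p_\tau d(a)g_B(\kappa_a).$$

The rounding therefore costs at most the value of the linear program, in expectation.

The chosen scenario meets $V_e$ with probability at most $1-e^{-w(V_e)/A}$. By Lemma 2.1, the final tree step contributes the last term of (2.1). It remains to construct a cheap solution of the linear program.

*A flow on $F$.* Give the vertices other than $r$ consecutive intervals of lengths $w_v$, in depth-first order of $F$. Take a Poisson process of intensity $1/A$, and let $\ell_v$ be the total length of the cells of the points in the interval of $v$.

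Consider the flow on $F$ in which each $v\ne r$ supplies $w_v$ and absorbs $\ell_v$. Its amount on $e$ is $|Z_e|$, where $Z_e$ is as in Lemma 2.2 with $X=w(V_e)$.

Let each vertex other than $r$ independently choose either to absorb everything it holds or to forward everything along one outgoing edge. The probabilities are proportional to the amounts that it absorbs and forwards in this flow. The root absorbs everything that reaches it.

Route $w$ according to these choices. The flow is acyclic, so induction along it shows that $e$ has expected load at most $|Z_e|$ and that $v\ne r$ absorbs at most $\ell_v$ in expectation. The routing consists of trees directed toward outlets. Each outlet is $r$ or has a Poisson point in its interval.

*Cutting the trees into pieces.* Let $I(y)=\hat g(y)-y\hat g'(y)$. The derivative of $\hat g(y)/y$ with respect to $\ln y$ is $-I(y)/y$. Hence some $L\in[A,e^{1/\varepsilon}A]$ satisfies $I(L)/L\le\varepsilon\hat g(A)/A$. Define

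$$\Gamma(y)=\begin{cases}\hat g(y)+yI(L)/L,&y\le L,\\ I(L)+y\hat g(L)/L,&y\ge L.\end{cases}$$

This function is concave and nondecreasing, and $\Gamma\le(1+\varepsilon)\hat g$ on $[0,A]$.

Process each tree from its leaves. A vertex receives from each child one bundle of size less than $L$, and it splits its own demand into such bundles. As long as possible, it sets aside a group of bundles of total size in $[L,2L)$. It forwards the remainder as one bundle.

Each group forms a *piece*, together with the edges it has traveled and, unless it is at the outlet, a direct arc to the outlet. The remainder at the outlet forms a last piece.

Process each piece from its leaves as well. Demand is *loose* until it reaches a hub. Make a vertex a hub in any of the following cases:

- it holds at least $\eta A$ loose demand;
- two incoming edges bring demand that is no longer loose;
- it is the outlet, or the vertex where the piece was set aside.

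There are at most $2L/(\eta A)$ hubs of the first kind, and no more than that of the second. Join each hub to the next, and round the loads up to allowed capacities. This gives a template.

An edge carrying a bundle of size $y_0$ carries less than $\eta A$ loose demand. The bundle therefore contributes at most $(1+\varepsilon)\hat g(y_0)$ to (2.2) per unit length of that edge.

Charge each direct arc to the path that it replaces. An edge of total load $y$ then contributes at most

$$(1+\varepsilon)\big(\hat g(y_0)+(y-y_0)\hat g(L)/L\big)\le(1+\varepsilon)\Gamma(y)$$

per unit length. For $y<L$ the inequality holds because $y_0=y$. For $y\ge L$ it follows from $\hat g(y_0)\le I(L)+y_0\hat g(L)/L$.

Averaging over the choices of the vertices gives values of $p$ and $q$ that satisfy the constraints of the scenario. Their cost is at most $(1+\varepsilon)\sum_ec_e\Gamma(|Z_e|)$.

By Jensen's inequality and Lemma 2.2, $\mathbb E\Gamma(|Z_e|)$ is at most $1+\varepsilon$ times the first entry of the minimum in (2.1). For $X\le A$, conditioning on whether the interval contains a point gives the same bound with the second entry. For $X>A$ the first entry is the smaller one.

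*Balance.* To obtain the distribution of a scenario, condition the Poisson process on avoiding the intervals of tiny vertices. This event has probability at least $1-\varepsilon'$. So expectations of nonnegative variables grow by a factor of at most $1/(1-\varepsilon')$. In particular, $\mathbb E\ell_v\le(1+2\varepsilon')w_v$.

A tiny vertex now has $\ell_v=0$. For any other vertex, $\ell_v/w_v\le1+nU'/(2\varepsilon')$, with $U'$ as in the proof of Lemma 2.2. This variable has an exponential tail.

By Bernstein's inequality, some $N$ polynomial in $n$, $1/\varepsilon'$, and $\log D$ makes our solution satisfy all balance constraints with probability at least $1-\varepsilon'/D$. In the remaining event, use the solution in which all demand enters directly at $r$. It costs at most $\sum_ec_ew(V_e)$, which accounts for the term $\varepsilon'X/D$. ∎

## 3. The algorithm

### 3.1. Phases

Choose $\theta$ uniformly in $[0,1)$. For $k\ge0$, put

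$$z_k=\varepsilon\cdot1.8^{\,k-\theta},\qquad t_k=\sup\{t:f(t)\le z_k\},\qquad T_k=2.898\,z_k.$$

We regard $T_k$ as the budget, per unit length, for forming lumps of size $2t_k$. The constants satisfy

$$T_{k+1}-T_k=0.8\,T_k=\rho z_{k+1}.\tag{3.1}$$

Concavity gives $t_{k+1}\ge1.8t_k$. Moreover, $t_k=\infty$ after $O(\log(D/\varepsilon))$ indices.

A *phase* starts at an index $i$, with all positive demands at least $B=2t_i$. Define

$$T(y)=T_i+g_B(y).$$

For $k>i$, let $y_k$ solve $T(y_k)=T_k$. Up to a constant factor, $y_k$ is the lump size that covering can reach within budget $T_k$. The phase ends at the first index $m>i$ with

$$y_m<0.8\,t_m.\tag{3.2}$$

If $m\le i+2$, the phase performs $\mathrm{Tree}(2t_k)$ for $k=i+1,\dots,m$. Otherwise it performs a *run*, described below, with $A=\frac43y_{m-1}$.

**Lemma 3.1.** *In a phase with a run, the following hold.*

1. *$B\le y_{m-1}<A<y_m<t_m$.*
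2. *$T(A)\le1.179\,T_{m-1}$.*
3. *On $[B,A]$ we have $f\le T\le7f$, and $T(y)/y^{1/7}$ is nondecreasing.*

*Proof.* We have $y_{m-1}\ge0.8\cdot1.8^2t_i>B$. Concavity of $T$ gives $y_m\ge1.8y_{m-1}>A$. This proves part 1.

It follows that $T(A)\le T_{m-1}+z_m\ln\frac43\le1.179T_{m-1}$, which is part 2.

For part 3, let $y\in[B,A]$. Put $y_i=0$ and choose $k$ with $y_k\le y<y_{k+1}$, so that $i\le k<m$. Then $y\ge0.8t_k$, and hence $f(y)\ge0.8z_k$. Thus $f(y)\le T(y)\le1.8T_k\le7f(y)$. The last assertion follows from $yT'(y)=f(y)$. ∎

### 3.2. Runs

Ideally, a run would be the single step $\mathrm{Cover}(B,A,2t_m)$. However, the error term $\eta\delta(B)A$ in $\hat g$ is too large if the unit cost falls greatly between $B$ and $A$. We therefore interrupt the run at random scales. Set

$$Q=\varepsilon^{-7},\qquad H=Q/\varepsilon^2,\qquad \eta=e^{-6H}.$$

Choose $\theta'$ uniformly in $[0,1)$, and call the numbers $3.25^{\,l+\theta'}$, $l\in\mathbb Z$, *marks*. The expected sum of the marks in an interval $[p,q]$ is

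$$(q-p)/\ln3.25\le0.85\,(q-p).\tag{3.3}$$

Put $B_1=B$. For $j=1,2,\dots$, proceed as follows. Let $\mu_j$ be the largest mark smaller than $\delta(B_j)$, and let $\xi_j>B_j$ solve $\delta(\xi_j)=\mu_j$. Draw $U_j$ uniformly in $[H,2H]$, and put

$$A_j=\min\{A,\ Qe^{U_j}\xi_j\}.$$

- If $A_j<A$, step $j$ is $\mathrm{Cover}(B_j,A_j,B_{j+1})$ with $B_{j+1}=A_j/Q$. We call it an *inner* step.
- If $A_j=A$, step $j$ is $\mathrm{Cover}(B_j,A,2t_m)$, and the run ends.

**Algorithm 1.** Approximation algorithm for ndCR.

1. Starting at $i=0$, compute consecutive phases until one ends with $t_m=\infty$. Draw the parameters of all runs.
2. Execute the steps in order, starting from the demands $b$. Take $\varepsilon'$ to be $\varepsilon$ divided by the number of steps.
3. Add up the flows, remove cycles as in section 1.4, and output the resulting tree routing.

Since $2t_0\le1$, the first phase has a valid input. The last step leaves no demand, so the output is feasible.

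In a run, $T(A)\le7f(D)$ and $B\le2D$, so $A=O(D)$. The inner steps use distinct marks in $[\delta(A),1]$. Hence there are polynomially many steps, and the algorithm runs in polynomial time.

## 4. Analysis

Fix an edge $e\in F$ and write $x=x_e$. Until the end of section 4.3, we also fix $\theta$, and hence the phases. The *charge* of a step is the expected value of its profile at $w(V_e)$. It suffices to bound the total charge in terms of $f(x)$.

Conditionally on everything drawn in line 1 of Algorithm 1, the input of each step satisfies $\mathbb Ew(V_e)\lesssim x$. So a profile bounded by $p+qX$, with $p,q\ge0$, gives a conditional charge $\lesssim p+qx$. The terms $\varepsilon'X/D$ contribute only $O(\varepsilon)f(x)$ in total, and we omit them from now on.

### 4.1. The charge of one phase

Consider a run. Let $\hat g_j$ be the function $\hat g$ of step $j$. Put $h_j=\hat g_j(A_j)+\rho f(B'/2)$, where $B'$ is the third parameter of that step.

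By the first entry of (2.1), the step has conditional charge $\lesssim h_j$. By the second entry, for $p,q\ge0$,

$$\hat g_j(y)\le p+qy\ \text{ for all }y\quad\Longrightarrow\quad\text{conditional charge}\lesssim p+\Big(q+\frac{(h_j-p)^+}{A_j}\Big)x.\tag{4.1}$$

We have $\delta(B_j)\le3.25\mu_j$ and $\delta(A_j)\ge\mu_j/(Qe^{2H})$. Therefore

$$\hat g_j(y)\le g_{B_j}(y)+e^{-3H}f(A_j)\le T(y)-T_i+e^{-3H}f(A_j).\tag{4.2}$$

For the last step, (3.1) and Lemma 3.1 give

$$h_j\le1.979\,T_{m-1}-T_i+e^{-3H}f(A).\tag{4.3}$$

For an inner step, Lemma 3.1 gives $f(B_{j+1})\le7\varepsilon f(A_j)$, so $h_j\lesssim g_{B_j}(A_j)$. Also, $g_{B_j}(A_j)\le3.25\mu_j\xi_j+\mu_jA_j$ and $\xi_j\le A_j/Q$. Thus inner steps satisfy

$$h_j\lesssim T(A_j),\qquad h_j/A_j+\delta(B_{j+1})\lesssim2\mu_j,\qquad \mu_j\ge\delta(A/Q).\tag{4.4}$$

Since $\xi_{j+1}>e^H\xi_j$, the intervals from which the numbers $\ln(Qe^{U_j}\xi_j)$ are drawn are disjoint. Each has length $H$. By part 3 of Lemma 3.1, for $y\in[B,A]$,

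$$\mathbb E\sum_{j\text{ inner},\ A_j\le y}h_j\ \lesssim\ \frac1H\int_B^yT(s)\frac{ds}s\ \le\ \frac{7T(y)}H.\tag{4.5}$$

**Lemma 4.1.** *The charge of a phase from $i$ to $m$ is $\lesssim T_m-T_i$. It is also*

$$\lesssim T_{m-1}-T_i+1.522\,\frac{z_{m-1}}{t_{m-1}}\,x.$$

*Proof.* In a phase without a run, $\mathrm{Tree}(2t_{k+1})$ has profile at most

$$\min\{T_{k+1}-T_k,\ 1.1592\,(z_k/t_k)X\},\tag{4.6}$$

by Lemma 2.1 and (3.1). Both claims follow.

Now consider a run. By (4.2) and (4.5), the inner steps and the error term in $\hat g_j$ contribute $O(\varepsilon)(T_{m-1}-T_i)$.

Write $y=y_{m-1}=\frac34A$. Then $0.8z_{m-1}\le f(y)\le z_m$, so $f(y)/T_{m-1}\in[0.276,0.622]$. Concavity gives

$$T\big(y(1+\Delta(u))\big)\le T_{m-1}+f(y)\Delta(u).$$

Up to the errors just mentioned, the last step therefore has profile at most $T_{m-1}-T_i+T_{m-1}\chi(u)$. Here $\chi$ is the larger of the two functions

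$$0.8(1-e^{-u})+0.276\,\Delta(u),\qquad 0.8(1-e^{-u})+0.622\,\Delta(u).$$

From $\Delta(u)\le e^{-u}$ we get $\chi\le0.8$, which proves the first claim.

Both functions are concave on $[0,2]$, because $\Delta''(u)=\frac83(u-2)(u+1)e^{-2u}$. The tangent to the first at $u=0.67$ has negative intercept and slope below $0.56$. So does the tangent to the second at $u=0.83$. Together with $\chi\le0.8$, this gives $\chi(u)\le0.56u$ for all $u\ge0$. The second claim follows from $A\ge\frac43\cdot0.8\,t_{m-1}$. ∎

### 4.2. The charge of later phases

The next lemma bounds the charge of all remaining phases by a multiple of $x$. Its second part exploits the fact that a phase ends only after $f$ has flattened.

**Lemma 4.2.** *To each index $i$ at which a phase starts or ends, one can assign a number $\varphi_i\ge0$ such that the phases from $i$ onward have total charge $\lesssim\varphi_ix$. For each phase from $i$ to $m$, these numbers satisfy the following.*

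(a) *Suppose that $f(y)\le\alpha+\beta y$ for all $y$, where $0\le\alpha<z_i$ and $\beta>0$. With $t=(z_i-\alpha)/\beta$,*

$$\varphi_i\le\max\{3.2\beta+1.6\alpha/t,\ \ 2.46\beta+1.81\alpha/t\}.$$

(b) *Suppose that $T(y)\le T_m-\gamma z_m+\lambda y$ for all $y$. Then $\varphi_m\le C\lambda$ if $(\gamma,C)$ is one of*

$$(1.288,\ 1.3),\qquad(2.003,\ 0.535),\qquad(2.4,\ 0.36),\qquad(2.89,\ 0.22).$$

In particular, if $T(y)\le T_k+\lambda y$ for all $y$, the first three pairs apply when $k=m-1$, $k=m-2$, and $k\le m-3$, respectively.

*Proof.* Put $\varphi_m=0$ at the final index. We work backward through the phases, proving (b) and then (a) for each.

*Part (b).* We may assume that $t_m$ is finite, and we rescale so that $z_m=t_m=1$. Let $1-a+ay$ be a tangent to $f$ at 1, where $0<a\le1$. Part (a) for the next phase gives

$$\varphi_m\le\max\{1.6(1-a)+3.2a,\ \ 1.81(1-a)+2.46a\}.\tag{4.7}$$

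For any $M\in(0,0.8]$, condition (3.2) implies

$$T_m<T(0.8)\le T_m-\gamma+\lambda M+(1-a)\ln(0.8/M)+a(0.8-M).$$

Equivalently,

$$\lambda>(1-a)\frac{\gamma-\ln(0.8/M)}M+a\,\frac{\gamma-0.8+M}M.\tag{4.8}$$

For the values of $M$ in the following table, $C$ times the right-hand side of (4.8) exceeds the indicated entry of (4.7). Both are affine in $a$, so it suffices to check $a=0$ and $a=1$.

| $\gamma$ | $C$ | $M$ for the first entry | $M$ for the second entry |
|---|---|---|---|
| 1.288 | 1.3 | 1/3 | 0.4 |
| 2.003 | 0.535 | 0.24 | 0.3 |
| 2.4 | 0.36 | 0.2 | 0.2 |
| 2.89 | 0.22 | 0.12 | 0.12 |

*Two consequences for a run.* First, suppose that $T(y)\le T_k+\lambda y$ for all $y$, where $k\le m-2$. Then $A\ge\frac43(T_{m-1}-T_k)/\lambda$. By (b),

$$\frac{1.979T_{m-1}-T_k}A+\varphi_m\le\begin{cases}2.94\lambda,&k=m-2,\\2.18\lambda,&k\le m-3.\end{cases}\tag{4.9}$$

Second, suppose that $A\ge QB$, and put $\delta^*=\delta(A/Q)$. Lemma 3.1 gives $T(A/Q)\le\varepsilon T_m$. By concavity, $T(y)\le\varepsilon T_m+\delta^*y$ for all $y$. Hence $A\ge\frac43(1-2\varepsilon)T_{m-1}/\delta^*$. The last pair in (b) now gives

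$$\frac{1.979T_{m-1}}A+\varphi_m\le1.71\,\delta^*.\tag{4.10}$$

*Part (a).* Put $\lambda=\beta+\alpha/(2t)$, so that the first entry in (a) is $3.2\lambda$. Since $t_i\ge t$, we have $\delta(B)\le\lambda$ and $T(y)\le T_i+\lambda y$. We distinguish four cases.

If $m=i+1$, then (4.6) allows us to take

$$\varphi_i=1.1592\,z_i/t+\varphi_m\le1.1592(\beta+\alpha/t)+1.3\lambda\le2.46\beta+1.81\alpha/t.$$

If $m=i+2$, put $a=\beta t/z_i$. Then $t_{i+1}\ge t(0.8+a)/a$ and $\lambda=(1+a)z_i/(2t)$. By (4.6), we can take

$$\varphi_i=1.1592\,\frac{z_i}t\cdot\frac{0.8+2.8a}{0.8+a}+\varphi_m\le2.66\lambda+0.535\lambda\le3.2\lambda.$$

The first inequality uses $2.3184(0.8+2.8a)\le2.66(0.8+a)(1+a)$. This holds because the difference of the two sides has negative discriminant.

If the phase has a run with $A<QB$, the run consists of one step. By (4.1), (4.3), and (4.9), we can take

$$\varphi_i=\lambda+(1.979T_{m-1}-T_i)/A+\varphi_m\le3.18\lambda.$$

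Finally, suppose that the phase has a run with $A\ge QB$. Apply (4.1) to each step with $p=0$ and $q=\delta(B_j)$. The inner steps use distinct marks in $[\delta^*,\lambda]$. By (3.3), (4.3), (4.4), and (4.10), we can take

$$\varphi_i=\lambda+1.7(\lambda-\delta^*)+1.979T_{m-1}/A+\varphi_m\le2.71\lambda.$$

In every case the phase has charge $\lesssim(\varphi_i-\varphi_m)x$, so the errors do not compound. ∎

### 4.3. Proof of Theorem 1.3

Choose a line $\alpha+\beta y$ above $f$ with $\alpha\ge\varepsilon$, $\beta>0$, and $\alpha+\beta x\lesssim f(x)$. A tangent at $x$, increased by $\varepsilon+\varepsilon y/x$, will do.

There is a unique $k\ge1$ with $z_k/\alpha\in[1.39,2.502)$. Rescale the units of flow and cost so that $\alpha=\beta=1$. Put

$$t=z_k-1,\qquad \omega=1/t,\qquad s=1+1.25\,\omega e^{-1-0.8/\omega},$$

$$Y=\max\{3.2+1.6\omega,\ \ 1.522(1+\omega)+1.3s,\ \ 3.94s,\ \ s+3.72\}.$$

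Note that $t_k\ge t$. We claim that

$$\text{total charge}\ \lesssim\ T_k+Yx.\tag{4.11}$$

If $k$ is at least the final index, this follows from Lemma 4.1. Otherwise consider the phase with $i\le k<m$. By the same lemma, the earlier phases have total charge $\lesssim T_i$.

*Case 1: $k=i$.* Since $\omega<2.57$, Lemma 4.2(a) gives $\varphi_i\le3.2+1.6\omega$.

In the remaining cases $k>i$, so $y_k\ge0.8t$. For $y\ge y_k$,

$$T(y)-T_k\le\ln\frac y{0.8t}+y-0.8t\le sy.$$

The second inequality is $\ln v\le v/e$ with $v=ye^{-0.8t}/(0.8t)$. Consequently,

$$T(y)\le T_k+sy\qquad\text{for all }y\ge0.\tag{4.12}$$

*Case 2: $i<k=m-1$.* Lemma 4.1 and Lemma 4.2(b) give (4.11) with $1.522(1+\omega)+1.3s$ in place of $Y$.

From now on, $i<k\le m-2$, so the phase has a run. Put $y^*=\max\{B,1/\varepsilon\}$. Then $\delta(y^*)\le1+\varepsilon$. Since $f(B)\le2z_i<3$, we also have $f(y^*)\le2/\varepsilon$.

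By Lemma 3.1, $T(\min\{A,Qy^*\})\le14Q/\varepsilon$. Hence (4.5) shows that the inner steps with $A_j\le Qy^*$ have total charge $O(\varepsilon)$.

*Case 3: $A\le Qy^*$.* Only the last step remains. By (4.2) and (4.12), we may apply (4.1) to it with $p=T_k-T_i+\varepsilon$ and $q=s$. Together with (4.3) and (4.9), this gives (4.11) with $3.94s$ in place of $Y$.

*Case 4: $A>Qy^*$.* Now $\delta^*=\delta(A/Q)\le1+\varepsilon$. Let $J$ be the first step with $A_J>Qy^*$, and let $\bar\mu$ be the largest mark not exceeding $1+\varepsilon$.

To each step $j>J$, apply (4.1) with $p=0$ and $q=\delta(B_j)$. These steps have $B_j>y^*$, so $\mu_j\le1+\varepsilon$. For step $J$ there are two possibilities.

- Suppose $\xi_J\le y^*$. Then $f(A_J)\le2Qe^{2H}/\varepsilon$, so the error in (4.2) is at most $\varepsilon$. We apply (4.1) with $p=T_k-T_i+\varepsilon$ and $q=s$. If $J$ is inner, then $T(A_J)\le7f(y^*)+\delta(y^*)A_J\lesssim A_J$. Hence $h_J/A_J+\delta(B_{J+1})\lesssim2$.

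- Suppose $\xi_J>y^*$. Then $\mu_J\le\bar\mu$. We apply (4.1) with $p=0$ and $q=\delta(B_J)\le3.25\bar\mu$. If $J$ is inner, we bound it by (4.4), as we do the later inner steps.

The inner steps bounded by (4.4) use distinct marks in $[\delta^*,1+\varepsilon]$. By (3.3), (4.3), and (4.10), the total charge is

$$\lesssim T_k+\Big(\mathbb E\max\{s+2,\ 3.25\bar\mu\}+1.7(1+\varepsilon-\delta^*)+1.71\delta^*\Big)x.$$

We have $s+2\ge3$ and

$$\mathbb E(3.25\bar\mu-3)^+=\frac1{\ln3.25}\int_3^{3.25(1+\varepsilon)}\frac{v-3}v\,dv<0.01.$$

The coefficient of $x$ is therefore $\lesssim s+3.72$. This proves (4.11).

*Averaging over $\theta$.* The variable $\ln z_k$ is uniform on $[\ln1.39,\ln2.502)$, so

$$\mathbb ET_k=\frac{2.898\cdot1.112}{\ln1.8}<5.49.$$

The function $s$ is convex in $\omega$, and hence so is $Y$. Thus $Y$ lies below the linear interpolation, in $\omega$, of the following upper bounds.

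| $t$ | 0.39 | 0.5 | 0.7 | 0.9 | 1.502 |
|---|---|---|---|---|---|
| upper bound on $s$ | 1.8631 | 1.6165 | 1.3753 | 1.2488 | 1.0921 |
| upper bound on $Y$ | 7.85 | 6.67 | 5.49 | 4.98 | 4.82 |
| weight | 0.0603 | 0.1661 | 0.2046 | 0.3058 | 0.2632 |

The last row gives, to four decimals, the weight of each node in the expectation of the interpolant. It is computed from

$$\Pr[t'\le t\le t'']=\log_{1.8}\frac{1+t''}{1+t'},\qquad \mathbb E[\omega;\ t'\le t\le t'']=\log_{1.8}\frac{t''(1+t')}{t'(1+t'')}.$$

It follows that $\mathbb EY<5.498$.

In the original units, the expected total charge is therefore $\lesssim5.498(\alpha+\beta x)\lesssim5.498f(x)$. For sufficiently small $\varepsilon$ it is at most $5.5f(x)$.

Multiplying by $c_e$ and summing over $e\in F$ proves the theorem for ndCR. Proposition 1.1 gives it for csVPN. ∎

## 5. A remark on the Steiner tree subroutine

Proposition 1.2 is used only in Lemma 2.1. Suppose we keep all parameters of Algorithm 1 but call a Steiner tree algorithm with expected ratio $\rho'\ge1.288$. Every profile then grows by a factor of at most $\rho'/1.288$. With the algorithm of [3], the resulting guarantee is 5.92.

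The exponent of the running time is very large, because all templates are enumerated. We do not claim that the factor 5.5 is best possible, even for the two kinds of steps used here.

## References

[1] A. Borchers and D.-Z. Du, *The k-Steiner ratio in graphs*, SIAM J. Comput., 26 (1997).

[2] N. Buchbinder, J. Naor, and R. Schwartz, *Simplex partitioning via exponential clocks and the multiway cut problem*, in Proc. STOC, 2013.

[3] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità, *Steiner tree approximation via iterative randomized rounding*, J. ACM, 60 (2013).

[4] M. Charikar, J. Naor, and B. Schieber, *Resource optimization in QoS multicast routing of real-time multimedia*, IEEE/ACM Trans. Netw., 12 (2004).

[5] F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer, *Connected facility location via random facility sampling and core detouring*, J. Comput. System Sci., 76 (2010).

[6] S. Fiorini, G. Oriolo, L. Sanità, and D. O. Theis, *The VPN problem with concave costs*, SIAM J. Discrete Math., 24 (2010), pp. 1080–1090.

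[7] A. Goel and I. Post, *One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk*, Theory Comput., 8 (2012).

[8] N. Goyal, N. Olver, and F. B. Shepherd, *The VPN conjecture is true*, J. ACM, 60 (2013).

[9] F. Grandoni and G. F. Italiano, *Improved approximation for single-sink buy-at-bulk*, in Proc. ISAAC, 2006.

[10] F. Grandoni and T. Rothvoß, *Network design via core detouring for problems without a core*, in Proc. ICALP, 2010.

[11] F. Grandoni, T. Rothvoß, and L. Sanità, *From uncertainty to nonlinearity: Solving virtual private network via single-sink buy-at-bulk*, Math. Oper. Res., 36 (2011).

[12] S. Guha, A. Meyerson, and K. Munagala, *A constant factor approximation for the single sink edge installation problem*, SIAM J. Comput., 38 (2009).

[13] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden, *Approximation via cost sharing: Simpler and better approximation algorithms for network design*, J. ACM, 54 (2007).

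[14] J. Kleinberg and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields*, J. ACM, 49 (2002).

[15] A. Li, J. Zeng, I. Zhang, and S. Zhang, *An improved Steiner tree approximation algorithm*, preprint, arXiv:2612.27841, 2026.

[16] A. Meyerson, K. Munagala, and S. Plotkin, *Cost-distance: Two metric network design*, SIAM J. Comput., 38 (2008), pp. 1648–1659.
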